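# Incremental Dynamic Programming for All-Pairs Shortest Paths Has Exponent 18/5

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dynamic program built from min and addition operations is *incremental* if every addition has an input variable as one of its operands. The Floyd–Warshall algorithm finds all distances in an $n$-vertex graph with $O(n^3)$ operations, but is not incremental. Running Bellman–Ford from every vertex is incremental, but takes $\Theta(n^4)$ operations. We show that the optimal number of operations of an incremental dynamic program for this problem is $n^{18/5+o(1)}$. The upper bound is attained by a deterministic program whose existence is shown probabilistically. The lower bound holds even if min operations are free.

*Key words:* Dynamic programming, Shortest paths, Tropical branching programs, Lower bounds

## 1. Introduction

In the all-pairs shortest paths problem (APSP), the edges of a complete graph on $n$ vertices carry nonnegative weights $x_{u,v}$, and we want the distance between every two vertices.

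A *pure* dynamic programming (DP) algorithm for this problem is a fixed sequence of binary min and addition operations, starting from the variables and the constant $0$. It is *incremental* if each addition has a variable among its two operands. The recursion of Bellman [2] and Ford [6],

$$f_{l+1}(u,v)=\min\Big\{f_l(u,v),\ \min_w\{f_l(u,w)+x_{w,v}\}\Big\},$$

is incremental, and solves APSP with $O(n^4)$ operations. The recursion of Floyd [5] and Warshall [17] needs only $O(n^3)$ operations, but it adds two previously computed values.

Starting from these two examples, Jukna [10] asked whether non-incremental additions can substantially speed up pure DP. Using a construction of Hrubeš and Yehudayoff [8], he proved a gap of $n^{\Omega(\log n)}$ for a problem about labelings of binary trees. This leaves the question open for the example that prompted it:

- How many operations does an incremental DP algorithm for APSP need?

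To our knowledge, the best previous bounds are $O(n^4)$ and the lower bound $\Omega(n^3)$ of Kerr [12], which holds for all pure DP algorithms. Optimality results for Bellman–Ford were proved by Jukna and Schnitger [11] for branching programs, and by Eppstein [3] and Hu and Kozma [9] for fixed sequences of edge relaxations. They concern a single source, and their bounds are at most cubic.

We show that the exponent is neither $3$ nor $4$.

**Theorem.** *APSP on $n$ vertices can be solved by an incremental DP algorithm using $O(n^{18/5}\log^2 n)$ operations. For every $\varepsilon>0$ and all sufficiently large $n$, every incremental DP algorithm for APSP performs at least $n^{18/5-\varepsilon}$ additions.*

Both bounds hold for directed as well as undirected graphs. The algorithm is deterministic and correct on all inputs, but it uses some fixed sets of vertices which we obtain by the probabilistic method. The lower bound requires correctness only on weights from $\{0,1,n\}$. It assumes nothing about the subproblems of the algorithm; in particular, they need not correspond to paths.

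We prove the upper bound in Lemma 4 and the lower bound in Lemma 13.

## 2. Upper bound

We treat directed graphs. Let $V$ be the vertex set, let $n=|V|$ be large, and put $t=\lceil n^{1/5}\rceil$. We maintain a table $f(u,v)$, initially $0$ on the diagonal and $\infty$ elsewhere. A set $A\subseteq V$ defines two *sweeps*:

$$\begin{aligned}
R(A):&\quad f(u,v)\leftarrow\min\big\{f(u,v),\ \min_w\{f(u,w)+x_{w,v}\}\big\}&&\text{for all }u\in A,\ v\in V;\\
L(A):&\quad f(u,v)\leftarrow\min\big\{f(u,v),\ \min_w\{x_{u,w}+f(w,v)\}\big\}&&\text{for all }u\in V,\ v\in A.
\end{aligned}$$

Each takes $O(|A|n^2)$ operations, and we call $|A|$ its *cost*. After the operations on infinite entries are omitted, a sequence of sweeps is an incremental DP algorithm. Every finite entry is the weight of a walk, so it is never smaller than the distance.

We analyze sweeps by a one-player game. A *track* is a sequence $(v_i)_{i\in\mathbb Z}$ that repeats a permutation of $V$ periodically. The player knows the track and the sweeps, and holds an interval $[a,b]$ of positions.

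- During $R(A)$, she may increase $b$ by one if $v_a\in A$.
- During $L(A)$, she may decrease $a$ by one if $v_b\in A$.

She may always pass. If she gets from some $[p,p]$ to $[a,b]$, then $f(v_a,v_b)$ is at most the weight of the walk $v_a,\dots,v_b$. So we need one sequence of sweeps that lets her reach $[0,\ell]$ on every track and for every $0\le \ell<n$.

A sweep with a small set is cheap, but it moves one end only while the other end stands in that set. Small random sets that hit long paths are a standard tool [16, 18]. Our difficulty is that the sets are fixed before the track, which can avoid any one of them. We therefore use families of sets of which a piece of the track can avoid only a few. These are dispersers, and the following existence proof is the usual one.

**Lemma 1.** *For $1\le d\le n$ and $m\le n^2$, there are $m$ subsets of $V$, each of size $O((n/d)\log n)$, such that every $d$-element subset of $V$ is disjoint from fewer than $d/25$ of them.*

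*Proof.* Form each set from $\lceil 30(n/d)\ln n\rceil$ independent random vertices. It misses a given $d$-set with probability at most $n^{-30}$. With $r=\lceil d/25\rceil$, the failure probability is at most $n^d m^r n^{-30r}\le n^{-3r}<1$. $\square$

Call the numbers $1,\dots,10t$ *slots*. Let $\mathcal I$ consist of the intervals $(i2^j,(i+2)2^j]$ with $0\le j\le\lceil\log_2 (10t)\rceil$ and $0\le i2^j<10t$. There are $O(t)$ of them, each slot lies in $O(\log t)$ of them, and some $I^*\in\mathcal I$ contains all slots. Apply Lemma 1 three times to obtain

- sets $B_s$, one for each slot $s$, with $d=t$;
- sets $H_w$ for $1\le w\le 2t^2$, with $d=t^2$;
- sets $C_{w,I}$ for $1\le w\le 2t^2$ and $I\in\mathcal I$, with $d=t$.

Enlarge each $C_{w,I^*}$ so that it contains $H_w$; this preserves the conclusion of Lemma 1. A set of positions *misses* a set of vertices if none of the positions carries one of these vertices.

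**Lemma 2.** *For every track and every position $b$, there are numbers $0=s_0<s_1<\dots<s_{3t}\le10t$ and positions $b=b_0<b_1<\dots<b_{3t}\le b+10t^2$ such that*

$$v_{b_i}\in B_{s_i}\quad\text{and}\quad b_i-b_{i-1}\le 2t(s_i-s_{i-1})\qquad(1\le i\le 3t).$$

*Proof.* Cut the $10t^2$ positions after $b$ into consecutive groups $G_1,\dots,G_{10t}$ of size $t$. There are fewer than $10t^2$ pairs $(j,s)$ such that $G_j$ misses $B_s$. The $5t$ diagonals $\{(c+i,5t+i):1\le i\le5t\}$, for $0\le c<5t$, are disjoint, so one of them contains fewer than $2t$ such pairs. Take $3t$ of its other pairs $(j,s)$, and for each choose a position in $G_j$ whose vertex is in $B_s$. Then $b_1-b_0\le10t^2<2ts_1$, and $b_i-b_{i-1}<(s_i-s_{i-1}+1)t$ for $i>1$. $\square$

We call these data a *timetable* from $b$. The algorithm has two building blocks.

*The transport $T$.* For each slot $s$ in turn, perform $R(V)$ $2t$ times, and then $L(B_s)$ $t^2$ times. The cost is $O(t^2n\log n)$. The right end can follow a timetable, and at each of its $3t$ stops the left end can move by up to $t^2$. Thus *during $T$ the player can move the left end by any prescribed distance up to $3t^3$, while moving the right end by at most $10t^2$.*

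*The round $F_w$.* First perform $R(H_w)$ $t^3$ times. Then, for each slot $s$ in turn, perform $R(C_{w,I})$ $2t$ times for every $I\in\mathcal I$ containing $s$, and then $L(B_s)$ $2t$ times. The cost is $O(tn\log^2n)$.

The first part of a round gains $t^3$ positions on the right if the left end stands in $H_w$. The second part is meant to bring the left end to a vertex of $H_{w+1}$, about $t^2$ positions away.

Fix a track. Cut the positions $0,\dots,5t^4-1$ into $5t^2$ *segments* of length $t^2$, numbered $1,2,\dots$ from right to left. Cut each segment into $t$ *blocks* of length $t$. A *defect* of round $w$ is a pair consisting of a block and an interval $I$ such that the block misses $C_{w,I}$. A segment is *bad* for round $w$ if its blocks take part in at least $t/4$ defects of this round. Over all rounds, a block takes part in fewer than $t/25$ defects. Together with the choice of the sets $H_w$, this gives:

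$$\text{each segment is bad for at most } \tfrac{4t}{25} \text{ rounds, and misses at most } \tfrac{t^2}{25} \text{ sets } H_w. \tag{1}$$

**Lemma 3.** *Suppose that segments $\sigma$ and $\sigma+1$ are not bad for round $w$. Let $a$ lie in segment $\sigma$, with $v_a\in C_{w,I^*}$, and let $a'$ lie in segment $\sigma+1$. Then during $F_w$ the player can get from $[a,b]$ to some $[a',b']$. If $v_a\in H_w$, she can also ensure that $b'\ge b+t^3$.*

*Proof.* If $v_a\in H_w$, use the first part of the round to move the right end by $t^3$. Then take a timetable from the current right end.

For each gap $(s_i,s_{i+1}]$, take $j$ with $2^{j-1}<s_{i+1}-s_i\le2^j$. Let $I_i\in\mathcal I$ be the interval of length $2^{j+1}$ with left endpoint $2^j\lfloor s_i/2^j\rfloor$. It contains the gap. No interval is assigned to more than two gaps, because their left endpoints are more than $2^{j-1}$ apart and lie in a range of length $2^j$.

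Let $a'$ lie in the $d$-th block to the left of the block of $a$, so that $1\le d<2t$. For each $c=1,\dots,t$, consider the following plan. The right end follows the timetable. The left end waits at $a$ until slot $s_c$. For $i=1,\dots,d$, it uses the sweeps $L(B_s)$ of slot $s=s_{c+i-1}$ to enter the $i$-th block. For $i<d$ it stops there at a vertex of $C_{w,I_{c+i-1}}$. For $i=d$ it stops at $a'$, and the player passes from then on.

Each move of the left end has length less than $2t$. The right end reaches $b_c$ in time using the sweeps $R(C_{w,I^*})$. It crosses each later gap using the set in which the left end has just stopped. So the plan can fail only if, for some $i<d$, the $i$-th block and $I_{c+i-1}$ form a defect.

One defect spoils at most two plans, and the two segments contain fewer than $t/2$ defects. Hence some plan succeeds. $\square$

**Lemma 4.** *APSP can be solved by an incremental DP algorithm using $O(n^{18/5}\log^2n)$ operations.*

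*Proof.* The algorithm has three parts.

1. Perform $F_1,\dots,F_{2t^2}$, grouped into $2t$ *stages* of $t$ rounds. Begin each stage with a transport.
2. Perform $2t$ further transports.
3. Perform $R(V)$ $20t^3$ times.

The total cost is $O(t^3n\log^2n)$, which gives the stated number of operations.

We claim that on every track there is a position $0\le p<5t^4$ such that, starting from $[p,p]$, the player can move the right end by at least $t^5\ge n$ during Part 1 while keeping the left end nonnegative.

Given an offset $c\in\{1,\dots,2t^2\}$, call round $w$ *blocked* if segment $c+w$ or $c+w+1$ is bad for it. Call it *wasted* if its stage contains a blocked round, or if segment $c+w$ misses $H_w$. By (1), the number of wasted rounds, summed over all offsets, is at most

$$5t^2\Big(2t\cdot\frac{4t}{25}+\frac{t^2}{25}\Big)<2t^4 .$$

So we can fix an offset $c$ with fewer than $t^2$ wasted rounds. Let $p$ be the rightmost position of segment $c+1$.

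In a stage whose first round is $w$, the player uses the transport to bring the left end into segment $c+w$. Since she did the same in the preceding stage, if there was one, every position of this segment is within distance $(t+1)t^2\le3t^3$. If the stage contains a blocked round, she then passes until the next stage.

Otherwise, for each round $w$ of the stage, she chooses a position $a_w$ in segment $c+w$ whose vertex lies in $C_{w,I^*}$, and in $H_w$ if possible. Such a position exists because the segment is not bad. She reaches the first of these positions by the transport, and the others by Lemma 3. In the last round of the stage she uses only the sweeps $R(H_w)$. Every round that is not wasted moves the right end by at least $t^3$. There are more than $t^2$ such rounds, and the claim follows.

Now extend a simple shortest path $v_0,\dots,v_\ell$ to a track, and put $q=\max\{0,\ell-20t^3\}$. If $q\ge5t^4$, play as in the claim until the right end equals $q$, and pass for the rest of Part 1. Otherwise start at $[q,q]$ and pass throughout Part 1. In both cases the player holds $[a,q]$ with $0\le a<5t^4$.

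If $q=0$, she passes in Part 2. If $q>0$, she uses Part 2 to bring the left end to $0$, moving the right end by at most $20t^3=\ell-q$. Part 3 then brings the right end to $\ell$. $\square$

## 3. Tropical branching programs

For the lower bound it suffices to treat undirected graphs, since we may identify $x_{u,v}$ with $x_{v,u}$. We use the model of [10], with several outputs.

A *tropical branching program* (BP) is an acyclic network of *nodes* and directed *wires*, with a source node and an output node for every pair $u\ne v$ of vertices. A wire is unlabeled or is labeled by an edge of the input graph. A *route* is a directed path in the BP starting at the source, and its weight is the sum of the weights of its labels. A node computes the minimum weight of a route to it.

An incremental DP algorithm becomes a BP if each min is replaced by two unlabeled wires, and each addition by one labeled wire. At most $n^2$ further labeled wires supply the input variables. It is therefore enough to bound the number $S$ of labeled wires. Number them by *times* $1,\dots,S$ so that times increase along every route.

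Fix a BP that solves APSP for all weights in $\{0,1,n\}$. The following fact is standard; compare [10, Lemma 3].

**Lemma 5.** *The labels of every route to the output for $u,v$ contain a $u$-$v$ path. For every simple $u$-$v$ path $P$, some route to this output has exactly the edges of $P$ as its labels, each once.*

*Proof.* For the first claim, give weight $0$ to the labels of the route and weight $1$ to all other edges. The output, and hence the distance, is $0$. For the second, give weight $1$ to the edges of $P$ and weight $n$ to all others. A lightest route has weight $|P|<n$, so it uses only edges of $P$. By the first claim it uses all of them, and hence each once. $\square$

Call such a route *exact* for $P$. Let $\tau_j$ be the time of its $j$-th label, and let the *state* $E_j$ be the set of its first $j$ labels. The *boundary* $\partial E$ of a set $E$ of edges of $P$ consists of the vertices incident with exactly one edge of $E$. These are the ends of the maximal subpaths, or *pieces*, of $E$.

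An exact route may collect the edges in any order, and one wire may serve unrelated purposes on different routes. We will show that, after passing to a large set of vertices, each wire determines the boundary up to a constant number of candidates. The tool is the spread lemma of [1, 7], in the form given in [14, Theorem 1.2].

**Lemma 6** ([1, 7, 14]). *There is an absolute constant $C_0$ with the following property. Let $X$ be a random subset of an $n$-element set, $n\ge2$, such that $\Pr[Z\subseteq X]\le(C_0\log n)^{-|Z|}$ for all sets $Z$. Then a uniformly random subset contains some possible value of $X$ with probability at least $0.9$.*

Applying this to a random subset and its complement, we see that $X$ has two disjoint possible values.

Let $F$ be a Boolean function of colorings $z\colon V\to\{0,1\}$. Call $v\in U$ *pivotal for $F$ in $U$* if there are two colorings of $U$, differing only at $v$, such that $F=1$ on all extensions of the first and $F=0$ on all extensions of the second.

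**Lemma 7.** *Let $K=2^kC_0\log n$, and let $U$ be a uniformly random $N$-element subset of $V$, where $KN<n$. For every $F$, the probability that more than $k$ vertices are pivotal for $F$ in $U$ is at most $(KN/n)^{k+1}$.*

*Proof.* Suppose the event has probability $\beta>(KN/n)^{k+1}$, and condition on it. As in [1, 13], take an inclusion-maximal set $Q$ with $\Pr[Q\subseteq U]\ge K^{-|Q|}$. This conditional probability is at most $(N/n)^{|Q|}/\beta$, so $|Q|\le k$. Condition also on $Q\subseteq U$. By maximality, we now have $\Pr[Z\subseteq U\setminus Q]\le K^{-|Z|}$ for all $Z$.

For each remaining $U$, choose a pivotal vertex outside $Q$, together with its two colorings. They agree on $Q$. Condition on the most likely coloring of $Q$ obtained in this way. Probabilities grow by a factor of at most $2^k$, so Lemma 6 applies to $U\setminus Q$.

We get two sets $U,U'$ with $U\cap U'=Q$ whose chosen colorings agree on $Q$. The coloring of $U$ forcing $F=1$ and the coloring of $U'$ forcing $F=0$ then have a common extension, a contradiction. $\square$

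**Lemma 8.** *Fix an integer $h\ge1$, and put $\rho=\lfloor n^{1/(5h+1)}\rfloor$ and $N=\rho^{5h}$. There is a constant $k=k(h)$ such that the following holds whenever $n$ is large and $S\le n^4$. There are a set $U$ of $N$ vertices and sets $\Gamma_1,\dots,\Gamma_S\subseteq U$ of size at most $k$ such that every exact route for a path inside $U$ satisfies*

$$\partial E_{j-1}\cup\partial E_j\subseteq\Gamma_{\tau_j}\quad\text{for all }j.$$

*Proof.* For a node $g$, let $F_g(z)=1$ if and only if some route to $g$ has only monochromatic labels under $z$. Apply Lemma 7 with $k'=10(5h+1)$ in place of $k$. For large $n$ we have $KN/n\le\rho^{-1/2}$, so the failure probability is $O(n^{-5})$. Hence there is a set $U$ in which $F_g$ has at most $k'$ pivotal vertices for every end $g$ of a labeled wire. Let $\Gamma_\tau$ consist of the pivotal vertices for the two ends of wire $\tau$, and put $k=2k'$.

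Suppose that an exact route for a path $P$ inside $U$ passes through $g$ in state $E$, and let $v\in\partial E$. It remains to show that $v$ is pivotal for $F_g$ in $U$. Let $e$ be the only edge of $E$ at $v$. Let $z_0$ color one component of $P-e$ by $0$, the other by $1$, and the rest of $U$ arbitrarily. Obtain $z_1$ by changing the color of $v$.

Under $z_1$ all edges of $E$ are monochromatic, so $F_g=1$ on all extensions of $z_1$. Under $z_0$ all edges of $P$ outside $E$ are monochromatic. If $F_g=1$ on some extension of $z_0$, we would therefore get a route to the output for the ends of $P$ with only monochromatic labels. These ends have different colors, contradicting Lemma 5. $\square$

## 4. Lower bound

Fix $h\ge40$, and let $\rho,N,k$ be as in Lemma 8. In this section we put

$$t=\rho^h,\qquad\text{so that}\qquad N=t^5.$$

Implied constants may depend on $h$, and $\rho$ is sufficiently large. Assume, for a contradiction, that

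$$S\le t^3N^3/\rho^{32}. \tag{2}$$

Take $U$ and the sets $\Gamma_\tau$ from Lemma 8. By adding dummy times with $\Gamma_\tau=\emptyset$, we may assume equality in (2). Cut the time line into $m=t^2/\rho^{31}$ *epochs* $J_1,\dots,J_m$ of length $tN^3/\rho$. Cut each epoch into $t\rho^{16}$ *ticks* of length $N^3/\rho^{17}$.

The *load* of a set $A\subseteq U$ in a time interval $I$ is

$$\lambda_I(A)=|\{\tau\in I: A\subseteq\Gamma_\tau\}|\,/\,N^2.$$

We omit $I$ when it is the whole time line, and identify a vertex with its singleton. Note that $\lambda_I(\emptyset)=|I|/N^2$. Double counting shows that, for every $Q\subseteq U$ and $\theta>0$,

$$\text{at most } 2^k\lambda_I(Q)/\theta \text{ sets } A\supseteq Q \text{ have } \lambda_I(A)>\theta. \tag{3}$$

Here is the plan, ignoring powers of $\rho$. We choose a path on which the growing piece must, in some epoch, extend its right end through a long stretch of vertices of load at most $t$ in that epoch. Meanwhile its left end can move only $t$ positions per tick, hence $t^2$ in all. These $t^2$ positions have total load $t^3$, which limits the progress of the right end to $t^3$. Over $t^2$ epochs, this gives the threshold $t^5=N$.

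We need the path to behave like a random one with respect to the following families of subsets of $U$. Here $r\in\{1,3\}$, the set $Q\subseteq U$ has fewer than $r$ elements, $I$ is a tick, an epoch or the whole time line, and $\theta\in\{1,\rho,\rho^2,\dots,t^3\}$.

(a) For each $r$-set $A$, cut the increasing list of times $\tau$ with $A\subseteq\Gamma_\tau$ into *portions* of $N^2/\rho^3$ times, the last possibly shorter. Each portion gives the family of edges inside $U$ that label its wires.

(b) The family $\mathcal H(I,r,Q,\theta)$ consists of the sets $A\setminus Q$, where $Q\subseteq A$, $|A|=r$ and $\lambda_I(A)>\theta$. Its size is bounded by (3).

(c) The family $\mathcal G(I,r,Q)$ consists of the sets $X\setminus Q$, where $|X|=r+2$ and $Q\subseteq X\subseteq\Gamma_\tau$ for some $\tau\in I$. Its size is at most $2^k\lambda_I(Q)N^2$.

There are at most $N^8$ families in all. A family $\mathcal F$ of $q$-element sets is *$D$-sparse* if $|\mathcal F|(D/N)^q\le1/\rho$. A *$D$-region* of a path is a set of at most $D$ vertices that is the union of at most $2k$ subpaths, where single vertices count as subpaths. Put

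$$W=\rho^{30}t^3,\qquad \ell=mW+1=N/\rho+1,\qquad M=5h(4k+9).$$

**Lemma 9.** *There is a simple path $P=(v_{-\ell},\dots,v_\ell)$ inside $U$ with the following properties.*

(i) *$\lambda(v_i)\le t^3$ for all $i$.*

(ii) *$\lambda_{J_j}(v_i)\le t$ whenever $1\le j\le m$ and $(j-1)W<|i|\le jW$.*

(iii) *If one of the families (a)–(c) is $D$-sparse, then no $D$-region of $P$ contains $M$ pairwise disjoint members of it.*

*Proof.* Choose the vertices one by one, each uniformly among the unused vertices allowed at its position by (i) and (ii). By (3), only $O(N/\rho)$ vertices are used or forbidden, so there are always at least $N/2$ choices.

Consider a $D$-sparse family $\mathcal F$ of $q$-sets, $q\le5$, and a fixed set of at most $D$ positions. The probability that the vertices at these positions contain $M$ disjoint members of $\mathcal F$ is at most

$$|\mathcal F|^M(2D/N)^{qM}\le(32/\rho)^M.$$

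There are at most $N^{4k}$ choices for the positions of a region. So (iii) fails with probability at most $N^{4k+8}(32/\rho)^M=32^M/N<1$. $\square$

Fix this path and an exact route for it. For $j\ge2$, *step $j$* is the passage from $E_{j-1}$ to $E_j$, at time $\tau_j$. A *period* is a sequence of consecutive steps, and its states are those immediately before or after one of these steps.

In a period of $D$ steps, all added edges and all boundaries of states lie in one $(D+2k)$-region. Indeed, the boundary of the set of added edges is the symmetric difference of two boundaries of states. Thus these edges form at most $k$ subpaths, to which we add the at most $k$ boundary vertices of the first state.

A set $A$ *anchors* step $j$ if $A\subseteq\partial E_{j-1}\cap\partial E_j$. In that case $A$ and the added edge are disjoint subsets of $\Gamma_{\tau_j}$. The steps anchored by a given set are consecutive, since a vertex that leaves the boundary never returns to it.

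The next lemma is in the spirit of the lower bounds for relaxation sequences in [3].

**Lemma 10.** *If $|A|\in\{1,3\}$ and $I$ is a time interval, then $A$ anchors at most $\rho^4\lambda_I(A)+2\rho$ steps with times in $I$.*

*Proof.* The interval meets at most $\rho^3\lambda_I(A)+2$ portions for $A$. Suppose that one portion contains the times of $\rho$ steps anchored by $A$. These steps are consecutive. The edges added by the first $\lfloor\rho/2\rfloor$ of them lie in a $\rho$-region, and include $M$ disjoint edges. But the family (a) of this portion is $\rho$-sparse, contradicting Lemma 9(iii). $\square$

We now show that, in two situations, changing the anchor gains little over keeping it.

**Lemma 11.** *Let $r=1$ and $I$ be a tick, or let $r=3$ and $I$ be the whole time line. Let $\theta\in\{1,\rho,\dots,t^3\}$. Suppose that a period has all its times in $I$, and that each of its steps is anchored by some $r$-set $A$ with $\lambda_I(A)\le\theta$. Then the period has fewer than $\rho^5\theta$ steps.*

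*Proof.* Put $D=2\rho^5\theta<N$, and let $Q$ be a set of fewer than $r$ vertices of $P$. We first check that $\mathcal G(I,r,Q)$ is $D$-sparse if $\theta=1$, and that $\mathcal H(I,r,Q,\theta/\rho)$ is $D$-sparse if $\theta>1$. The last two columns below bound $|\mathcal F|(D/N)^q$ for these families. The last row uses Lemma 9(i).

| Case | Bound on $\lambda_I(Q)$ | $\mathcal G$, for $\theta=1$ | $\mathcal H$, for $\theta>1$ |
|---|---|---|---|
| $r=1$, $Q=\emptyset$ | $N/\rho^{17}$ | $O(\rho^{-2})$ | $O(\rho^{-11})$ |
| $r=3$, $Q=\emptyset$ | $t^3N$ | $O(\rho^{25}/t^7)$ | $O(\rho^{16}/t)$ |
| $r=3$, $Q\ne\emptyset$ | $t^3$ | $O(\rho^{15}/t^2)$ | $O(\rho^6/t^2)$ |

Since $t\ge\rho^{40}$, all these quantities are at most $1/\rho$.

We also use the greedy argument behind the sunflower lemma [4]. Take a list, possibly with repetitions, of sets of between $r$ and $5$ vertices of $P$. Suppose that for no $Q$ with $|Q|<r$ does it contain $M$ sets $X\supseteq Q$ whose differences $X\setminus Q$ are pairwise disjoint. Then

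$$\text{some } r\text{-set lies in at least a } (5M)^{-r} \text{ fraction of the list.} \tag{4}$$

To see this, start with $Q=\emptyset$. A maximal disjoint collection of differences covers fewer than $5M$ vertices and meets every difference. So one of these vertices lies in at least a $1/(5M)$ fraction of the listed sets containing $Q$. Add it to $Q$ and repeat.

Now we argue by induction on $\theta$. Suppose there is a period as in the lemma with exactly $\rho^5\theta$ steps. Its edges and anchors lie in a $D$-region.

Let $\theta=1$. For each step, list the union of its anchor and its added edge. By Lemma 9(iii) for the families $\mathcal G$, statement (4) applies. So some $r$-set $A$ lies in $\Omega(\rho^5)$ of these unions. Each vertex belongs to at most two added edges, so $A$ is itself the chosen anchor in all but at most $2r$ of these steps. Hence $\lambda_I(A)\le1$, and $A$ anchors $\Omega(\rho^5)$ steps. This contradicts Lemma 10.

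Let $\theta>1$. List, without repetition, the $r$-sets $A$ in the region with $\theta/\rho<\lambda_I(A)\le\theta$. By Lemma 9(iii) for the families $\mathcal H$, statement (4) applies, so there are at most $(5M)^r=O(1)$ of them. By Lemma 10, each anchors at most $3\rho^4\theta$ steps of the period, and these are consecutive. Deleting all such steps leaves $O(1)$ periods, one of which has $\Omega(\rho^5\theta)\ge\rho^5(\theta/\rho)$ steps. Each of its steps has an anchor of load at most $\theta/\rho$, contradicting the induction hypothesis. $\square$

If two consecutive states both have at least two pieces, then their boundaries share at least three vertices. Any three of these form an anchor of load at most $t^3$, by Lemma 9(i). Lemma 11 with $r=3$ therefore gives:

$$\text{among any } \rho^5t^3+1 \text{ consecutive states, one consists of a single piece.} \tag{5}$$

Let $\{v_p,v_{p+1}\}$ be the first label of the route. The conditions of Lemma 9 are symmetric under reversal of $P$, so we may assume that $p+1\le0$. For a state $E$, let $a=a(E)$ and $b=b(E)$ be the positions of the left and right ends of the piece containing this first edge. Call a step *left* or *right* according to the side of the first edge on which it adds an edge. The current $v_b$ anchors every left step, and the current $v_a$ anchors every right step.

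**Lemma 12.** *Suppose that a period has all its times in one epoch $J$, and that $\lambda_J(v_b)\le t$ in all its states. Then it has fewer than $\rho^{29}t^3$ steps.*

*Proof.* The *left boundary* of a state $E$ is $\partial E\cap\{v_i:i\le p\}$. It contains $v_a$ and is unchanged by right steps. It determines the edges of $E$ to the left of the first edge, so every left step gives it a new value. Applying the earlier count of subpaths to the left side only, we see that in a period with $D$ left steps all left boundaries lie in one $(D+2k)$-region.

*Left steps.* We claim that each tick $I\subseteq J$ contains fewer than $D=\rho^6t$ left steps of our period. Otherwise, take a subperiod in $I$ with exactly $D$ left steps. Call a vertex *heavy* if its load in $I$ exceeds $t$. By (3), there are $O(N/(\rho^{17}t))$ heavy vertices, so their family $\mathcal H(I,1,\emptyset,t)$ is $2D$-sparse. Hence fewer than $M$ of them occur in the left boundaries of the subperiod.

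It follows that at most $2^M$ of these $D+1$ left boundaries consist only of heavy vertices. So there are $\Omega(D)$ successive left boundaries, each containing a vertex that is not heavy. The corresponding states span a period of at least $\Omega(D)\ge\rho^5t$ steps. Each of its right steps is anchored by a left boundary vertex that is not heavy. Each of its left steps is anchored by $v_b$, which is not heavy either. This contradicts Lemma 11 with $r=1$ and $\theta=t$, and proves the claim.

An epoch has $t\rho^{16}$ ticks, so the whole period has fewer than $\rho^{22}t^2$ left steps.

*Right steps.* By the bound just proved, all values of $v_a$ in the period lie in a region $Z$ with $|Z|=O(\rho^{22}t^2)$. We estimate the total load of $Z$ in $J$.

Let $\theta$ be a power of $\rho$ with $\rho t\le\theta\le t^3/\rho$. By (3), only $O(tN/(\rho\theta))$ vertices have load above $\theta$ in $J$, so their family is $\theta/(\rho t)$-sparse. The region $Z$ can be covered by $O(|Z|\rho t/\theta+1)$ subpaths with at most $\theta/(\rho t)$ vertices each. By Lemma 9(iii), each subpath contains fewer than $M$ vertices of load above $\theta$. Thus the vertices of $Z$ with load in $(\theta,\rho\theta]$ contribute $O(|Z|\rho^2t+t^3)$.

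There are $O(1)$ values of $\theta$. Vertices of load at most $\rho t$ contribute at most $|Z|\rho t$, and no vertex of $P$ has load above $t^3$. Hence

$$\sum_{v\in Z}\lambda_J(v)=O(\rho^{24}t^3).$$

Every right step is anchored by a vertex of $Z$. By Lemma 10, the number of right steps is at most

$$\sum_{v\in Z}\big(\rho^4\lambda_J(v)+2\rho\big)=O(\rho^{28}t^3).$$

Together with the left steps, this is less than $\rho^{29}t^3$. $\square$

**Lemma 13.** *For every $\varepsilon>0$ and all sufficiently large $n$, every incremental DP algorithm solving APSP on weights from $\{0,1,n\}$ performs at least $n^{18/5-\varepsilon}$ additions.*

*Proof.* We first refute (2). The position $b$ never decreases. It starts at $b(E_1)\le0$ and ends at $\ell>mW$. Take the least $j\ge1$ such that $b>jW$ after all steps of the first $j$ epochs. Before the steps of epoch $J_j$, we then have $b\le(j-1)W$.

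Let $E_\alpha$ be the last state with $b\le(j-1)W$, and $E_\beta$ the first state with $b>jW$. Steps $\alpha+1,\dots,\beta$ have their times in $J_j$. By Lemma 9(ii), all states strictly between $E_\alpha$ and $E_\beta$ satisfy $\lambda_{J_j}(v_b)\le t$. So Lemma 12 gives $\beta-\alpha\le\rho^{29}t^3+2$.

By (5), and since $E_1$ is a single piece, some state $E_\gamma$ with $\alpha-\rho^5t^3\le\gamma\le\alpha$ is a single piece. It contains no edge to the right of position $b(E_\gamma)$. Therefore

$$W<b(E_\beta)-b(E_\gamma)\le\beta-\gamma\le\rho^{29}t^3+2+\rho^5t^3<W,$$

a contradiction.

Thus, for every fixed $h\ge40$ and all large $n$,

$$S>t^3N^3/\rho^{32}=\rho^{18h-32}=\Omega\big(n^{(18h-32)/(5h+1)}\big).$$

The exponent tends to $18/5$ as $h$ grows, and the number of additions is at least $S-n^2$. $\square$

The algorithm of Section 2 only extends walks at their two ends. By Lemma 13, allowing arbitrary subproblems in an incremental algorithm can save no more than a factor of $n^{o(1)}$ over it.

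## References

[1] Alweiss, R., Lovett, S., Wu, K., Zhang, J., 2021. Improved bounds for the sunflower lemma. Ann. of Math. 194 (3), 795–815.

[2] Bellman, R., 1958. On a routing problem. Quarterly of Appl. Math. 16, 87–90.

[3] Eppstein, D., 2023. Lower bounds for non-adaptive shortest path relaxation. arXiv:2305.09230.

[4] Erdős, P., Rado, R., 1960. Intersection theorems for systems of sets. J. London Math. Soc. 35, 85–90.

[5] Floyd, R., 1962. Algorithm 97, shortest path. Comm. ACM 5, 345.

[6] Ford, L., 1956. Network flow theory. Tech. Rep. P-923, The Rand Corp.

[7] Frankston, K., Kahn, J., Narayanan, B., Park, J., 2021. Thresholds versus fractional expectation-thresholds. Ann. of Math. 194 (2), 475–495.

[8] Hrubeš, P., Yehudayoff, A., 2016. On isoperimetric profiles and computational complexity. In: Proc. of 43rd ICALP. Vol. 55 of LIPIcs. pp. 89:1–89:12.

[9] Hu, J., Kozma, L., 2024. Non-adaptive Bellman-Ford: Yen's improvement is optimal. arXiv:2402.10343.

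[10] Jukna, S., 2018. Incremental versus non-incremental dynamic programming. Electronic Colloquium on Computational Complexity, Report No. 42; also in Operations Research Letters.

[11] Jukna, S., Schnitger, G., 2015. On the optimality of Bellman–Ford–Moore shortest path algorithm. Electronic Colloquium on Computational Complexity, Report No. 127.

[12] Kerr, L., 1970. The effect of algebraic structure on the computational complexity of matrix multiplication. Ph.D. thesis, Cornell University.

[13] Kupavskii, A., Zakharov, D., 2024. Spread approximations for forbidden intersections problems. Adv. Math. 445.

[14] Mossel, E., Niles-Weed, J., Sun, N., Zadik, I., 2022. A second moment proof of the spread lemma. arXiv:2209.11347.

[15] Potechin, A., 2009. Bounds on monotone switching networks for directed connectivity. arXiv:0911.0664. (Viewing a node of a network as a function on vertex cuts, as in Lemma 8, follows this work.)

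[16] Ullman, J., Yannakakis, M., 1991. High-probability parallel transitive-closure algorithms. SIAM J. Comput. 20 (1), 100–125.

[17] Warshall, S., 1962. A theorem on boolean matrices. J. ACM 9, 11–12.

[18] Zwick, U., 2002. All pairs shortest paths using bridging sets and rectangular matrix multiplication. J. ACM 49 (3), 289–317.
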